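# Multiaccuracy and Multicalibration via Proxy Groups and Verified Memberships

Claude

*Autonomous unpublished manuscript*

## Abstract

When sensitive attributes are unavailable, proxies with error rate $\varepsilon$ certify multiaccuracy and multicalibration on the true groups up to an additive $\varepsilon$. We ask how far this guarantee can be improved if the model may verify $k$ of an individual's true group memberships, on average, before it predicts. There are exactly four answers, determined by the class from which the groups are drawn. The best achievable violation is eventually zero, $\varepsilon e^{-\Theta(k)}$, $\Theta(\min\{\varepsilon,1/k\})$, or $\Theta(\min\{\varepsilon,\sqrt{\varepsilon/k}\})$. The last two cases include intersections of two thresholds, and in both, $o(1/\varepsilon)$ verifications per person do not improve even the leading constant of the proxy guarantee. We also find the optimal dependence on the dual VC dimension of the groups and, under a per-person cap, on the mean squared error. The lower bounds hold for the multiaccuracy of randomized models. The matching upper bounds hold for the multicalibration of deterministic ones.

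## 1 Introduction

Risk scores in medicine, lending and hiring should be reliable on every sensitive group they affect. Multiaccuracy and multicalibration formalize this requirement for long lists of overlapping groups [HKRR18, KGZ19]. Both refer to true group membership, which is often costly or intrusive to obtain.

Bharti, Clemens-Sewall, Yi and Sulam [BCYS25] showed that proxies can stand in for the missing information. If a model $f$ is calibrated on a proxy $\hat g$, its violation on the true group is at most
$$\min\Big\{\mathsf{err}(\hat g),\ \sqrt{\mathsf{MSE}(f)\cdot\mathsf{err}(\hat g)}\Big\}. \tag{1}$$

Suppose this is not good enough. Collecting every membership of every individual would remove the error, but would defeat the purpose of using proxies. A natural compromise is to keep the proxies and verify a few memberships when a prediction is made. How many verifications does it take to beat (1), and how quickly does the violation fall afterwards?

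We answer both questions for every class of groups. The value of proxies turns out not to be monotone in the complexity of the class. For the simplest infinite classes and for the richest ones, proxies and verifications reinforce each other. For every class in between, the two together are no better, up to a constant, than the better of the two alone.

### 1.1 Related Work

**Fairness through proxies.** The closest work is [BCYS25], which treats models that verify nothing. For parity-based notions, [KMZ22] bound disparities from unlinked datasets, and [AKM20] train on a corrupted attribute and use the true one at prediction time. Acquiring features at prediction time has been studied for fairness [NBGP19] and for data minimization [TF23].

**Complexity of multicalibration.** Recent work determines the samples [CLNR26] and oracle calls [Cas+26] needed in training. We count group evaluations per prediction instead. Without proxies, potential arguments in the style of [TTV09, Gop+22] reach violation $\alpha$ with $O(\alpha^{-2})$ groups, and matching query lower bounds are known for related problems [LTW11, CCL18]. Together with (1), this gives violation $O(\min\{\varepsilon,k^{-1/2}\})$. We know of no better earlier bound, and of no lower bound on verifications that accounts for proxies.

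**Techniques.** The star number and the minimal-subcover argument come from active learning [HY15]. Conditioning on a random list of variables is the pinning argument of [RT12], which we combine with a variance inequality of Haussler [Hau95]. Majority labels are a standard hard case for boosting [Fre95].

### 1.2 Our Contributions

1. We show that every class of groups has one of four rates, determined by its size, star number and dual VC dimension (Theorem 4.1).
2. We show that the optimal rate in dual VC dimension $d$ is $\min\{\varepsilon,\sqrt{\varepsilon/k},\sqrt d/k\}$, with no logarithmic gap (Theorem 4.2).
3. We show that the first term of (1) is optimal, with its constant, for $k=o(1/\varepsilon)$ (Theorem 4.3). We also find what replaces (1) under a cap of $k$ verifications (Theorem 4.4).

**Organization.** Sections 2 and 3 give the setting. Section 4 states the optimal rates, Section 5 describes models that attain them, and Section 6 gives examples. Appendix A treats learning from samples, and Appendix B contains all proofs.

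## 2 Preliminaries

**Notation.** An individual has features $X\in\mathcal X$, sensitive attributes $Z\in\mathcal Z$, and a label $Y\in\{0,1\}$. A group is a function $g:\mathcal Z\to\{0,1\}$, and we abbreviate $g(Z)$ to $g$. A proxy is a function $\hat g:\mathcal X\to\{0,1\}$, with error $\mathsf{err}(\hat g)=\mathbb P[\hat g(X)\ne g(Z)]$. Our upper bounds also cover groups that depend on $X$, by replacing $Z$ with $(X,Z)$. We write $\mathsf{MSE}(f)=\mathbb E(f-Y)^2$. Throughout, $k\ge1$ is an integer, $\varepsilon\in(0,1/2]$, and $c,C$ are positive absolute constants that may change between uses.

**Problem Setting.** Fix a class $\mathcal H$ of groups, not all constant. An *instance* consists of a finite list $\mathcal G\subseteq\mathcal H$, a feature space, a distribution of $(X,Z,Y)$, and a proxy for each $g\in\mathcal G$.

A *model* sees $X$ and an independent random seed. It then adaptively *verifies* groups $g\in\mathcal G$, learning $g(Z)$ each time, and outputs a value in a finite subset of $[0,1]$. Only listed groups can be verified. The *cost* of a model is its expected number of verifications. It is *capped* at $k$ if it never makes more than $k$, and *deterministic* if it uses no seed.

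The model may be designed with full knowledge of the distribution, which is more than [BCYS25] assume. This strengthens the lower bounds. For the upper bounds it is a real requirement, which Appendix A relaxes to a finite sample of $(X,Z,Y)$.

Two parameters of $\mathcal H$ govern the results.

**Definition 2.1.** The *dual VC dimension* $d$ is the largest $t$ for which some $g_1,\dots,g_t\in\mathcal H$ produce all $2^t$ membership vectors $(g_1(z),\dots,g_t(z))$.

**Definition 2.2.** A *star* of size $t$ consists of $g_1,\dots,g_t\in\mathcal H$ and $z_0,\dots,z_t\in\mathcal Z$ such that $g_i(z_j)\neq g_i(z_0)$ exactly when $i=j$. The *star number* $s$ is the largest size of a star.

Either parameter may be infinite, and $1\le d\le s$.

## 3 Multiaccuracy and Multicalibration

We use the violations of [BCYS25], with expectations taken over the seed as well:
$$\mathsf{AE}(f,g)=\big|\mathbb E[g\,(f-Y)]\big|,\qquad \mathsf{ECE}(f,g)=\sum_v\big|\mathbb E[g\,(f-Y)\mathbf 1\{f=v\}]\big|.$$

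**Definition 3.1.** Let $\bar{\mathcal G}$ consist of the groups in $\mathcal G$, their complements, and the whole population. The *multiaccuracy violation* $\mathsf{AE}^{\max}(f)$ and the *multicalibration violation* $\mathsf{ECE}^{\max}(f)$ are the maxima of the above quantities over $\bar{\mathcal G}$.

We always have $\mathsf{AE}^{\max}\le\mathsf{ECE}^{\max}$. Omitting the complements would change either quantity by at most a factor of two.

**Definition 3.2.** The *best achievable violation* is
$$R_{\mathcal H}(k,\varepsilon)=\sup\ \inf_{f\text{ of cost}\le k}\ \mathsf{ECE}^{\max}(f),$$
where the supremum is over instances whose proxies all have error at most $\varepsilon$.

## 4 Optimal Bounds on Multigroup Fairness Violations

Every lower bound in this section holds for $\mathsf{AE}^{\max}$ and randomized models. Every upper bound holds for $\mathsf{ECE}^{\max}$ and deterministic models.

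**Theorem 4.1 (Four rates).** *Exactly one of the following holds.*

1. *$\mathcal H$ is finite, and $R_{\mathcal H}(k,\varepsilon)=0$ for $k\ge|\mathcal H|$.*
2. *$\mathcal H$ is infinite, $s<\infty$, and with $L=Cs^2\ln(s+1)$,*
$$c\,\varepsilon\,4^{-k}\le R_{\mathcal H}(k,\varepsilon)\le 2(s+1)\,\varepsilon\,2^{-k/L}.$$
3. *$s=\infty$, $d<\infty$, and*
$$c\min\{\varepsilon,1/k\}\le R_{\mathcal H}(k,\varepsilon)\le C\min\{\varepsilon,\sqrt d/k\}.$$
4. *$d=\infty$, and*
$$c\min\{\varepsilon,\sqrt{\varepsilon/k}\}\le R_{\mathcal H}(k,\varepsilon)\le\min\{\varepsilon,\sqrt{\varepsilon/k}\}.$$

The table gives the cost of reaching a violation $\alpha$ below a small constant multiple of $\varepsilon$. Its constants depend only on $\mathcal H$.

| Class | Verifications per person | Effect of better proxies |
|---|---|---|
| finite | $O(1)$ | not needed |
| infinite, $s<\infty$ | $\Theta(\log(\varepsilon/\alpha))$ | replace $1/\alpha$ by $\varepsilon/\alpha$ |
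| $s=\infty$, $d<\infty$ | $\Theta(1/\alpha)$ | at most a constant factor |
| $d=\infty$ | $\Theta(\varepsilon/\alpha^2)$ | multiply the cost by $\varepsilon$ |

The next result interpolates between the last two cases, with absolute constants.

**Theorem 4.2 (Dimension).** *Let*
$$\rho=\min\Big\{\varepsilon,\ \sqrt{\varepsilon/k},\ \sqrt d/k\Big\}.$$
*Every class of dual VC dimension $d<\infty$ has $R_{\mathcal H}(k,\varepsilon)\le C\rho$. The class of groups $\mathbf 1\{z_j=a\}$ on $\mathcal Z=\mathbb N^d$ has dual VC dimension $d$ and $R_{\mathcal H}(k,\varepsilon)\ge\rho/1000$.*

For small budgets we can identify the constant.

**Theorem 4.3 (Small budgets).** *If $s=\infty$, then $\varepsilon(1-4\sqrt{k\varepsilon})\le R_{\mathcal H}(k,\varepsilon)\le\varepsilon$.*

Improving the guarantee $\mathsf{err}(\hat g)$ by any fixed percentage therefore takes $\Omega(1/\varepsilon)$ verifications per person. The reason is that the errors of accurate proxies are hard to find.

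Finally, we restore the second parameter of (1).

**Theorem 4.4 (Mean squared error).** *Let $d=\infty$ and $M\in(0,1/4]$. Consider instances with proxy errors at most $\varepsilon$ in which some model $f_0(X)$ has $\mathsf{MSE}(f_0)\le M$. In the worst such instance, the best violation of a model capped at $k$ is*
$$\Theta\left(\min\left\{\varepsilon,\ M,\ M\sqrt{\frac{\ln(1+\varepsilon/M)}{k}}\right\}\right).$$

For $\varepsilon\le M$ this has the order of $\min\{\varepsilon,\sqrt{M\varepsilon/k}\}$, which is (1) with its second term divided by $\sqrt k$. For $\varepsilon>M$, the proxy error matters only through a logarithm.

## 5 Reducing Worst-Case Violations

Let $f_0(X)$ be an initial model, for example the constant $1/2$, and put $W=(f_0(X),(\hat g(X))_{g\in\mathcal G})$. A *questionnaire* is a deterministic adaptive rule for verifying groups, given $W$. Its *transcript* $\tau$ consists of $W$ and the answers. We always predict
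$$f_\tau=\mathbb E[Y\mid\tau].$$
This model has finite range, is exactly calibrated overall and on every proxy, and satisfies $\mathsf{MSE}(f_\tau)\le\min\{\mathsf{MSE}(f_0),1/4\}$. Only the questions remain to be chosen. Define
$$\Gamma(\tau,g)=\mathbb E\,|\mathrm{Cov}(g,Y\mid\tau)|,\qquad u(\tau,g)=\mathbb E\,\mathrm{Var}(g\mid\tau),$$
$$\Delta(\tau,g)=\mathsf{MSE}(f_\tau)-\mathsf{MSE}(f_{(\tau,g)}).$$

**Lemma 5.1.** *Both $\mathsf{ECE}(f_\tau,g)$ and $\mathsf{ECE}(f_\tau,1-g)$ are at most $\Gamma(\tau,g)$. Moreover, $u(\tau,g)\le\mathsf{err}(\hat g)$ and*
$$\Gamma(\tau,g)\le\min\Big\{u(\tau,g),\ \sqrt{\Delta(\tau,g)\,u(\tau,g)},\ \mathsf{MSE}(f_\tau)\Big\}.$$

This has the shape of (1). The proxy error is replaced by the remaining uncertainty $u$ about the group, and the MSE by the part $\Delta$ of it that the group could still explain. With $k$ verifications we can always make $\Delta=O(1/k)$. In finite dimension we can also make $u=O(d/k)$, and the product gives the rate $\sqrt d/k$.

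**Theorem 5.2.** *For every instance, each of the following is achieved, for all $g\in\mathcal G$ at once, by some questionnaire of cost at most $k$.*

* *(a) $\Gamma(\tau,g)\le\min\{\mathsf{err}(\hat g),\sqrt{\mathsf{MSE}(f_0)\,\mathsf{err}(\hat g)/(k+1)}\}$. Here the same list of at most $k$ groups is verified for everyone.*
* *(b) $\Gamma(\tau,g)\le C\sqrt d/k$, if $d<\infty$.*
* *(c) $\Gamma(\tau,g)\le2(s+1)\,\mathsf{err}(\hat g)\,2^{-k/L}$, if $s<\infty$.*

Part (a) uses the usual greedy procedure. For $S\subseteq\mathcal G$, write $\tau_S=(W,(h)_{h\in S})$.

> **Algorithm 1 (Greedy list).**
> 1. Set $S=\emptyset$.
> 2. While some $g$ has $\Delta(\tau_S,g)>\mathsf{MSE}(f_{\tau_\emptyset})/(k+1)$, add it to $S$.
> 3. Return $S$.

Part (b) starts from a random list and then removes the randomness, using the individual's first answers to select a list. Part (c) repeatedly applies the following procedure, which turns good guesses into certainty.

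> **Algorithm 2 (Certifying guesses).** The input is a guess $a_g\in\{0,1\}$ for each $g$, with error probability $e_g$.
> 1. For $i\ge0$, let $\mathcal G_i=\{g:e_g\le2^{-i}\}$ and $E_i=\bigcup_{g\in\mathcal G_i}\{g\ne a_g\}$.
> 2. Let $T_i\subseteq\mathcal G_i$ be inclusion-minimal with $\bigcup_{g\in T_i}\{g\ne a_g\}=E_i$ almost surely.
> 3. For $i=0,1,\dots$, verify the groups in $T_i$, and stop if they all match their guesses.

## 6 Examples

**A short fixed list.** The experiments of [BCYS25] use about a dozen groups, which is case 1. The other rates matter when the list is long compared with the budget.

**Thresholds.** Consider the groups $\mathbf 1\{z_j\ge a\}$ on $r$ real attributes. Thresholds on one attribute are nested, so a star contains at most one on each side of $z_0$. Hence $s\le2r$, and the rate is exponential.

**Intersections of two thresholds.** Consider the groups $\mathbf 1\{z_1\ge a,\ z_2\ge b\}$, such as those defined by a minimum age and a minimum income. Among the points $(j,-j)$, the group with $(a,b)=(i,-i)$ contains only the $i$-th, so $s=\infty$. Any $t$ such groups produce at most $(t+1)^2$ membership vectors, so $d\le5$. A single intersection thus changes the rate from exponential to $\min\{\varepsilon,1/k\}$.

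**Many binary attributes.** The groups $\mathbf 1\{z_j=1\}$ on $\{0,1\}^{\mathbb N}$ have $d=\infty$, which is case 4.

## 7 Conclusion

Verifying memberships improves the proxy guarantee at one of four rates. In the worst case, multiaccuracy and multicalibration have the same rate, and randomization does not change it. Two quantitative questions remain open. We have not matched the constants in the exponent of case 2, and we have determined the dependence on the MSE only for capped models with $d=\infty$.

## Impact Statement

Verification exposes sensitive information, and using it in a prediction is not lawful in every domain. A bound on average cost also allows some individuals to be questioned much more than others. Our results quantify a trade-off and do not establish that verification is appropriate in a given application.

## A Additional Theoretical Results

The rate $\rho$ of Theorem 4.2 can be learned from a sample if randomized models are allowed. When $d=\infty$, the term $\sqrt d/k$ is dropped.

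**Theorem A.1.** *Let the proxies have error at most $\varepsilon$, and let $\alpha\in(0,1)$. From $n=O(\alpha^{-3}+\alpha^{-2}\ln|\bar{\mathcal G}|)$ independent samples of $(X,Z,Y)$, one can construct a randomized model of cost at most $k$ whose multicalibration violation has expectation at most $3\rho+\alpha$.*

Multicalibration needs $\alpha^{-3}$ samples, up to logarithmic factors, even with unlimited verification [CLNR26]. The outer loop of our proof is the standard game-based approach [HJZ23, CLNR26]. The inner loop solves a forecast-hedging problem [FH21, Zha+25] by online gradient descent [Zin03], with guesses used as control variates as in [Ang+23].

## B Proofs

We use the following published results.

* **(T1)** [Hau95] If a random vector $B\in\{0,1\}^t$ takes values in a set of VC dimension at most $d$, then $\sum_i\mathbb E\,\mathrm{Var}(B_i\mid(B_j)_{j\ne i})\le d$.
* **(T2)** (Sauer–Shelah) Any $t$ groups of $\mathcal H$ produce at most $(t+1)^d$ membership vectors.
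* **(T3)** [Ass83, Hau95] The VC dimension of $\mathcal G$ is less than $2^{d+1}$. Consequently, for every distribution and $\ell\ge2$ there is $\mathcal G'\subseteq\mathcal G$ with $\ln(2|\mathcal G'|)\le C2^d\ln\ell$ such that each $g\in\mathcal G$ has $\mathbb P[g\ne g']\le1/\ell$ for some $g'\in\mathcal G'$.
* **(T4)** [BB05] For every $N$, each sufficiently large family of distinct groups contains $g_1,\dots,g_N$ for which there are points $z_1,\dots,z_N$ such that the matrix $g_t(z_i)$ is $\mathbf 1\{i=t\}$, $\mathbf 1\{i\ne t\}$, or $\mathbf 1\{i\ge t\}$.
* **(T5)** [HLW94, Hau95] For a concept class of VC dimension at most $d$, the one-inclusion rule predicts the label of a fresh point from $t$ labeled i.i.d. points with error probability at most $d/(t+1)$, for every concept and distribution.

### B.1 Proof of Lemma 5.1

We have $\mathbb E[g(Y-f_\tau)\mid\tau]=\mathrm{Cov}(g,Y\mid\tau)$, and $f_\tau$ is a function of $\tau$. The triangle inequality gives the first claim for $g$. Replacing $g$ by $1-g$ only changes the sign of the covariance. Since $\hat g$ is a function of $\tau$, we have $u\le\mathbb E(g-\hat g)^2=\mathsf{err}(\hat g)$.

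Let $q=\mathbb P[g=1\mid\tau]$ and $\beta=\mathbb E[Y\mid\tau,g=1]-\mathbb E[Y\mid\tau,g=0]$, with $\beta=0$ if $q\in\{0,1\}$. Then
$$\Gamma=\mathbb E[q(1-q)|\beta|],\qquad u=\mathbb E[q(1-q)],\qquad\Delta=\mathbb E[q(1-q)\beta^2].$$
Thus $\Gamma\le u$, and Cauchy–Schwarz gives $\Gamma\le\sqrt{u\Delta}$. Exchanging the roles of $g$ and $Y$ in the first bound gives $\Gamma\le\mathbb E\,\mathrm{Var}(Y\mid\tau)=\mathsf{MSE}(f_\tau)$. ∎

### B.2 Proof of Theorem 5.2

**Part (a).** If Algorithm 1 made $k+1$ additions, the MSE would become negative. It therefore stops with $|S|\le k$ and $\Delta(\tau_S,g)\le\mathsf{MSE}(f_{\tau_\emptyset})/(k+1)$ for all $g$. Apply Lemma 5.1.

**Part (b).**

*Step 1: A random list.* We claim that for every distribution and integer $\ell\ge1$, there is a random list $S$ with $|S|\le\ell$ such that
$$\mathbb E_S\,\Gamma(\tau_S,g)\le\sqrt d/\ell\quad\text{for all }g\in\mathcal G. \tag{2}$$
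By the minimax theorem for finite games, it suffices to prove this on average over $g\sim\pi$, for each distribution $\pi$ on $\mathcal G$.

Draw $h_1,h_2,\dots$ independently from $\pi$, and let $S_t=\{h_1,\dots,h_t\}$. Apply (T1) to $(h_1(Z),\dots,h_{t+1}(Z))$ and use exchangeability. Conditioning on $W$ as well can only reduce the expected variance, so
$$\mathbb E\,u(\tau_{S_t},h_{t+1})\le d/(t+1).$$
The terms $\mathbb E\,\Delta(\tau_{S_t},h_{t+1})$ are nonnegative and telescope to at most $1/4$. There are at least $\ell/2$ integers $t\in[\ell/2,\ell]$, so for one of them this term is at most $1/(2\ell)$. For that $t$, Lemma 5.1 and Cauchy–Schwarz give
$$\mathbb E\,\Gamma(\tau_{S_t},h_{t+1})\le\sqrt{\frac{2d}{\ell}\cdot\frac1{2\ell}}=\frac{\sqrt d}{\ell}.$$

*Step 2: A cheap partition.* Suppose $\ell\ge4d$. Take $\mathcal G'$ from (T3), and put
$$q=d/\ell,\qquad\lambda=\frac1{\ell^2\ln(2|\mathcal G'|)}.$$
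Start with the whole population as one cell. Whenever a cell has mass at least $\lambda$ and some group has conditional probability in $[q,1-q]$ on it, split the cell by verifying that group.

Every final cell has mass at least $\lambda q$. The entropy of the final partition is therefore at most
$$\ln\frac1{\lambda q}\le C(d+\ln\ell)\le C_1d\ln(\ell/d)$$
for an absolute constant $C_1$. The last step uses $\ln\ell\le d+\ln(\ell/d)$ and $\ln(\ell/d)\ge1$.

Each verification has conditional entropy at least $q\ln(1/q)=(d/\ell)\ln(\ell/d)$. By the chain rule, the expected number of verifications is at most $C_1\ell$.

*Step 3: One list per cell.* On a final cell of mass at least $\lambda$, every group has conditional variance at most $q$. Run Algorithm 1 on the conditional distribution with budget $\ell$. By Lemma 5.1, the conditional value of $\Gamma$ is at most $\sqrt{q/(4\ell)}\le\sqrt d/\ell$ for every group.

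On each final cell $A$ of mass less than $\lambda$, draw a list from (2) for the conditional distribution, independently across cells. For a fixed $g$, the overall $\Gamma(\tau,g)$ is the mass-weighted sum of the conditional values, so its mean is at most $\sqrt d/\ell$. Its random terms are independent and lie in $[0,\mathbb P(A)]$, and $\sum\mathbb P(A)^2\le\lambda$ over these cells. Hoeffding's inequality gives
$$\mathbb P\big[\Gamma(\tau,g)>(\sqrt d+1)/\ell\big]\le e^{-2/(\ell^2\lambda)}=(2|\mathcal G'|)^{-2}.$$
Hence some choice of lists works for all $g\in\mathcal G'$, and we fix it.

Since $\mathrm{Cov}(g-g',Y\mid\tau)=\mathbb E[(g-g')(Y-f_\tau)\mid\tau]$, we have $\Gamma(\tau,g)\le\Gamma(\tau,g')+\mathbb P[g\ne g']$. This deterministic questionnaire therefore has $\Gamma\le3\sqrt d/\ell$ on all of $\mathcal G$, and its cost is at most $(C_1+1)\ell$.

Take $\ell=\lfloor k/(C_1+1)\rfloor$. If $\ell\ge4d$, we are done. Otherwise $k\le Cd$, and Algorithm 1 already gives $\Gamma\le1/(4\sqrt k)\le C\sqrt d/k$.

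**Part (c).** Call a group *settled* if it is almost surely constant given the current transcript.

*Step 1: Algorithm 2.* By minimality of $T_i$, each $g\in T_i$ has a point $z_g$ at which $g$ is the only member of $T_i$ that differs from its guess. Use one such point as the center and discard its group. The remaining groups and points form a star. Thus $|T_i|\le s+1$, and so $\mathbb P(E_i)\le(s+1)2^{-i}$.

The events $E_i$ decrease and are eventually null, and the algorithm stops at the first $i$ for which $E_i$ fails. Its cost is at most
$$(s+1)\Big(1+\sum_i\mathbb P(E_i)\Big)\le(s+1)(2s+3).$$
If $E_i$ fails, every group in $\mathcal G_i$ ends up settled. A group with $e_g=0$ is settled from the start. For any other group, take the largest $i$ with $e_g\le2^{-i}$ to obtain
$$\mathbb P[g\text{ is unsettled}]\le2(s+1)e_g. \tag{3}$$

*Step 2: A halving round.* Condition on any value of the current transcript, and let $\eta=1/(4(s+1))$. Build a list by adding a group whenever its best guess, given the answers to the list so far, has error greater than $\eta$.

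The entropy of a Bernoulli$(q)$ variable is at least $\min\{q,1-q\}$, so each addition raises the entropy of the answers by more than $\eta$. By (T2) and $d\le s$, the length $t$ of the list satisfies $t\eta\le s\ln(t+1)$. Hence $t\le Cs^2\ln(s+1)$.

Verify this list. Then, conditionally on the answers, run Algorithm 2 with the best guesses. Averaging (3) over the answers shows that each group is left unsettled with probability at most $2(s+1)\eta=1/2$. The round costs at most $L$ for a suitable constant in $L$.

*Step 3: Iteration.* If $k<L$, the claim follows from $\Gamma\le\mathsf{err}(\hat g)$. Otherwise, run Algorithm 2 conditionally on $W$, with the proxies as guesses. Then run $J=\lfloor k/L\rfloor-1$ halving rounds. The total cost is at most $k$.

Settled groups stay settled, so $g$ ends unsettled with probability at most $2(s+1)\mathsf{err}(\hat g)2^{-J}$. Now $\Gamma\le u$, and $u$ is at most a quarter of this probability. Since $2^{-J}\le4\cdot2^{-k/L}$, the claim follows. ∎

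### B.3 Proof of Theorem 4.2

The upper bound follows from Theorem 5.2(a) and (b). In the stated class, two groups on the same attribute are disjoint, while groups on different attributes combine freely. Its dual VC dimension is therefore $d$.

*Step 1: The instance.* Let
$$b=\lfloor\min\{d,\max\{1,k\varepsilon\}\}\rfloor,$$
and let $m$ be the smallest even integer that is at least $\max\{1/\varepsilon,48k/b\}$. Let $X$ be constant, and let $Z_1,\dots,Z_b$ be independent and uniform on $\{1,\dots,m\}$, with any other attributes fixed. List the $bm$ groups $\mathbf 1\{z_j=a\}$ with $j\le b$ and $a\le m$. Each has the proxy $0$, with error $1/m\le\varepsilon$. Put
$$\xi_j=(-1)^{Z_j},\qquad\Xi=\sum_j\xi_j,\qquad Y=\mathbf 1\{\Xi>0\}.$$
Since $\Xi$ is a signed sum of the listed groups,
$$\mathbb E[\Xi(Y-f)]\le bm\cdot\mathsf{AE}^{\max}(f). \tag{4}$$

*Step 2: The model learns little about $\Xi$.* Let $f$ have cost at most $k$, and assume without loss of generality that it never repeats a verification. Let $\tau$ consist of its seed and answers. Let $N_j$ count its verifications on attribute $j$, and put $\mu_j=\mathbb E[\xi_j\mid\tau]$.

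For a fixed seed, each sequence of answers restricts $Z$ to a product set. The attributes thus remain independent given $\tau$, and $\mathbb E[\mu_i\mu_j]=\mathbb E[\xi_i\xi_j]=0$ for $i\ne j$.

If all answers on attribute $j$ are negative, then $Z_j$ is uniform on the remaining values, so
$$|\mu_j|\le\min\{1,N_j/(m-N_j)\}\le2N_j/m.$$
The bound $|\mu_j|\le2N_j/m$ is also trivial if $N_j\ge m/2$. In the remaining case, one of the first $m/2$ verifications on attribute $j$ was positive. Each of those is positive with conditional probability at most $2/m$, so this case has probability at most $2\mathbb EN_j/m$. Therefore $\mathbb E\mu_j^2\le4\mathbb EN_j/m$, and
$$\mathbb E\big(\mathbb E[\Xi\mid\tau]\big)^2=\sum_j\mathbb E\mu_j^2\le4k/m.$$
The prediction $f\in[0,1]$ is a function of $\tau$, and $\mathbb E\Xi=0$. Hence
$$\mathbb E[\Xi f]\le\tfrac12\mathbb E\big|\mathbb E[\Xi\mid\tau]\big|\le\sqrt{k/m}\le\sqrt{b/48}.$$

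*Step 3: The violation.* By Hölder's inequality, $\mathbb E|\Xi|\ge(\mathbb E\Xi^2)^{3/2}/(\mathbb E\Xi^4)^{1/2}\ge\sqrt{b/3}$. Thus $\mathbb E[\Xi Y]=\frac12\mathbb E|\Xi|\ge2\sqrt{b/48}$. Using $m\le2\max\{1/\varepsilon,48k/b\}$, we get
$$\frac{\mathbb E[\Xi(Y-f)]}{bm}\ge\frac1{7m\sqrt b}\ge\frac1{14}\min\Big\{\frac{\varepsilon}{\sqrt b},\frac{\sqrt b}{48k}\Big\}\ge\frac{\rho}{1000}. \tag{5}$$
For the last step, if $k\varepsilon\le1$ then $b=1$ and $1/k\ge\varepsilon$. Otherwise $\frac12\min\{d,k\varepsilon\}\le b\le k\varepsilon$, so $\varepsilon/\sqrt b\ge\rho$ and $\sqrt b/k\ge\rho/\sqrt2$.

Together, (4) and (5) prove the bound. The argument is unchanged if we set $d=\infty$ in the definitions of $b$ and $\rho$. ∎

### B.4 Proof of Theorem 4.1

The four cases are exclusive and exhaustive because $d\le s\le|\mathcal H|$. In case 1, verifying every group gives $u=0$. The other upper bounds follow from Theorem 5.2. It remains to prove the lower bounds.

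*Case 4.* Take the instance of B.3 with $d=\infty$. Some $bm$ groups of $\mathcal H$ produce every membership vector, so the instance can be realized in $\mathcal H$.

*Case 3.* Take the instance of B.3 with dimension parameter $1$, for which $b=1$ and $\rho=\min\{\varepsilon,1/k\}$. Realize it by letting $Z$ be uniform on the points $z_1,\dots,z_m$ of a star. On these points, either $g_i$ or $1-g_i$ is the indicator of $z_i$. Both belong to $\bar{\mathcal G}$, and verifying one reveals the other.

*Case 2.* Let $w=4^{k+1}$ and $N=w\lceil1/\varepsilon\rceil$. The first two matrices in (T4) contain a star whose size is one less than their order. Since $\mathcal H$ is infinite and $s<\infty$, the third matrix occurs in every order. So there are groups and points with $g_t(z_i)=\mathbf 1\{i\ge t\}$ for $i,t\le N$.

Let $Z$ be uniform on these points, with $Y=i\bmod2$ at $z_i$. Divide the points into consecutive blocks of size $w$, and let $X$ identify the block. Each group is constant on all but at most one block, so it has a proxy with error at most $\varepsilon$. Since $2Y-1=g_1-2g_2+2g_3-\cdots$,
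$$\mathbb E|Y-f|=\mathbb E[(2Y-1)(Y-f)]\le2N\cdot\mathsf{AE}^{\max}(f).$$

For a fixed seed and block, $f$ is a binary decision tree, and it has at most $4^k$ leaves of depth at most $2k$. The points reaching a leaf are consecutive. If there are $n$ of them, their labels alternate, so their values of $|Y-f|$ sum to at least $(n-1)/2$. By Markov's inequality, the depth is at most $2k$ with probability at least $1/2$. Hence
$$\mathbb E|Y-f|\ge\frac12\Big(\frac12-\frac{4^k}w\Big)=\frac18,$$
and $\mathsf{AE}^{\max}(f)\ge1/(16N)\ge\varepsilon4^{-k}/96$. ∎

### B.5 Proof of Theorem 4.3

The upper bound follows from Lemma 5.1. For the lower bound, put $\theta=\sqrt{k\varepsilon}$ and assume $\theta<1/4$, since otherwise there is nothing to prove.

Take a star of size $r=\lceil k/\theta\rceil$. Let $X$ be constant, give each of $z_1,\dots,z_r$ mass $\varepsilon$, and give $z_0$ the remaining mass $p_0$. Since $\varepsilon\le\theta^2$,
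$$p_0\ge1-\theta-\theta^2\ge\tfrac{11}{16},\qquad(r+1)\varepsilon\le\theta+2\theta^2\le\tfrac32\theta.$$
Let $Y=\mathbf 1\{Z\ne z_0\}$. The constant proxy $g_i(z_0)$ has error $\varepsilon$.

Let $f$ have cost at most $k$, and suppose $\alpha=\mathsf{AE}^{\max}(f)\le\varepsilon$. Let $Q$ be the set of indices that $f$ verifies on $z_0$, and let $V$ be its output there. Both depend only on the seed, and $\mathbb E|Q|\le k/p_0$. If $i\notin Q$, the run on $z_i$ is identical to the run on $z_0$. On the support, the indicator of $z_i$ belongs to $\bar{\mathcal G}$, so
$$\alpha\ge\varepsilon\big(1-\mathbb E[f\mid Z=z_i]\big)\ge\varepsilon\big(1-\mathbb P[i\in Q]-\mathbb EV\big).$$
The constraint for the whole population, together with the $r$ constraints for these indicators, gives $p_0\mathbb EV\le(r+1)\alpha$. Averaging over $i$ yields
$$\alpha\ge\varepsilon\Big(1-\frac{k/r+(r+1)\varepsilon}{p_0}\Big)\ge\varepsilon\Big(1-\frac{40}{11}\theta\Big)\ge\varepsilon(1-4\theta).\qquad∎$$

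### B.6 Proof of Theorem 4.4

*Step 1: Upper bound.* Lemma 5.1 gives the terms $\varepsilon$ and $M$. For the third term, let $\omega(v)=v(1-v)+M/\varepsilon$. Define $\Phi\ge0$ on $[0,1]$ by $\Phi(0)=\Phi(1)=0$ and $\Phi''=-1/\omega$. By symmetry,
$$\Phi'(0)=\int_0^{1/2}\frac{dv}{\omega(v)}\le2\ln(1+\varepsilon/M),$$
and by concavity, $\Phi(v)\le2v(1-v)\Phi'(0)$. Hence $\mathbb E\Phi(f_{\tau_\emptyset})\le4M\ln(1+\varepsilon/M)$.

Run Algorithm 1 with $\mathbb E\Phi(f_\tau)$ in place of the MSE. It returns a list of at most $k$ groups after which no further group lowers this potential by more than $\zeta=4M\ln(1+\varepsilon/M)/k$.

Fix $g$, and put $V=f_\tau$ and $\delta=f_{(\tau,g)}-V$, so that $\mathbb E[\delta\mid\tau]=0$. Since $\omega$ is $1$-Lipschitz, Taylor's theorem gives
$$\mathbb E\,\frac{\delta^2}{\omega(V)+|\delta|}\le2\,\mathbb E[\Phi(V)-\Phi(V+\delta)]\le2\zeta.$$
Also $\mathbb E|\delta|\le\mathbb E|Y-V|=2\mathbb E[V(1-V)]\le2M$, so
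$$\mathbb E\big[|g-\hat g|(\omega(V)+|\delta|)\big]\le M+M+2M.$$
Finally, $\mathrm{Cov}(g,Y\mid\tau)=\mathbb E[(g-\hat g)\delta\mid\tau]$. By Cauchy–Schwarz,
$$\Gamma(\tau,g)\le\sqrt{8M\zeta}\le6M\sqrt{\ln(1+\varepsilon/M)/k}.$$

*Step 2: Lower bound for $\varepsilon\le4M$.* In both lower bounds, $X\in\{0,1\}$. Individuals with $X=0$ have $Y=0$ and belong to no listed group, and all proxies are $0$. Both instances can be realized in $\mathcal H$ because $d=\infty$.

Let $\mathbb P[X=1]=4M$. On this event use the instance of B.3 with $d=\infty$ and proxy error $\varepsilon'=\varepsilon/(8M)$. The overall proxy errors are at most $\varepsilon$, and $f_0=X/2$ has MSE $M$. A capped model has cost at most $k$ given $X=1$, and $\Xi=0$ when $X=0$. So (4) and (5) give
$$\mathsf{AE}^{\max}(f)\ge\frac{4M}{1000}\min\{\varepsilon',\sqrt{\varepsilon'/k}\}\ge c\min\{\varepsilon,\sqrt{M\varepsilon/k}\}.$$
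This suffices because $\ln(1+x)\le x$.

*Step 3: Lower bound for $\varepsilon>4M$.* Let $\mathbb P[X=1]=\varepsilon$, and put
$$p=M/\varepsilon<1/4,\qquad\gamma=\min\Big\{1/4,\ \sqrt{\ln(1/p)/(8k)}\Big\}.$$
Given $X=1$, draw $Y\sim\mathrm{Bernoulli}(p)$, and then draw $N$ memberships independently with probability $1/2+\gamma Y$. The proxy errors are at most $\varepsilon$, and $f_0=0$ has MSE $M$.

Let $a_y=\mathbb E[f\mid X=1,Y=y]$. Each verification adds at most $4\gamma^2$ to the KL divergence between the transcripts under $Y=1$ and $Y=0$. By data processing,
$$a_1\ln(1/a_0)-\ln2\le4k\gamma^2\le\tfrac12\ln(1/p).$$
So either $a_1<1/2$ or $a_0\ge p/4$. In both cases,
$$\mathbb E\big[|Y-f|\,\big|\,X=1\big]=p(1-a_1)+(1-p)a_0\ge p/6.$$

Let $\Xi=\frac1N\sum_gg-\frac{1+\gamma}2$. This is a combination of members of $\bar{\mathcal G}$ whose coefficients have total size at most $2$. When $X=0$ we have $\Xi(Y-f)\ge0$. Given $X=1$, the mean of $|\Xi-\gamma(Y-\frac12)|$ is at most $N^{-1/2}$. Thus
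$$2\,\mathsf{AE}^{\max}(f)\ge\mathbb E[\Xi(Y-f)]\ge\varepsilon\big(\gamma p/12-N^{-1/2}\big).$$
For large $N$ this gives $\mathsf{AE}^{\max}(f)\ge M\gamma/25$, which has the claimed order. ∎

### B.7 Proof of Theorem A.1

Let $m=\lceil6/\alpha\rceil$ and $\Lambda=\{0,1/m,\dots,1\}$, and let $[v]$ denote rounding down to $\Lambda$. A *test* is a pair $(h,\sigma)\in\bar{\mathcal G}\times\{\pm1\}^\Lambda$, with payoff $h\,\sigma(f)(f-Y)$. For a $\Lambda$-valued model, $\mathsf{ECE}^{\max}$ is the largest expected payoff of a test.

*Step 1: Answering a mixture of tests.* For each distribution $P$ on tests, we build a model of cost at most $k$ whose expected payoff under $P$ is at most $3\rho+3/m$.

The model first forms a guess $\tilde h$ for every $h\in\bar{\mathcal G}$. Averaged over the individual, the seed and $h\sim P$, the guesses have error at most $\eta=\min\{\varepsilon,2d/k\}$. To achieve this, it either uses the proxies, or verifies $\lfloor k/2\rfloor$ groups drawn from $P$ and applies (T5) to the concept $h\mapsto h(Z)$. Adding complements and the whole population does not increase $d$.

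Put $F(v)=\mathbb E_P[h(Z)\sigma([v])]$ and $\tilde F(v)=\mathbb E_P[\tilde h\,\sigma([v])]$. Let $T=km^2$, $p=k/(2T)$ and $v_1=0$. For $t=1,\dots,T$, draw $(h_t,\sigma_t)\sim P$ and $B_t\sim\mathrm{Bernoulli}(p)$ independently, and set
$$F_t=\tilde F(v_t)+\frac{B_t}{p}\big(h_t(Z)-\tilde h_t\big)\sigma_t([v_t]),\qquad v_{t+1}=\mathrm{clip}_{[0,1]}(v_t-\kappa F_t).$$
A verification is needed only when $B_t=1$, so these steps cost at most $k/2$. The model outputs $[v_t]$ for a uniformly random $t\le T$.

Expanding $(v_{t+1}-Y)^2$ and summing gives
$$\sum_tF_t(v_t-Y)\le\frac1{2\kappa}+\frac\kappa2\sum_tF_t^2.$$
Given the individual, the guesses and the earlier steps, $F_t$ has mean $F(v_t)$. Moreover, $\mathbb EF_t^2\le2+2\eta/p$. With step size $\kappa=(T(2+2\eta/p))^{-1/2}$, the expected payoff is at most
$$\sqrt{2/T+4\eta/k}+1/m\le3\min\{\sqrt{\varepsilon/k},\sqrt d/k\}+3/m,$$
where the term $1/m$ accounts for rounding.

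If $\rho=\varepsilon$, use the proxies as guesses and take $F_t=\tilde F(v_t)$ and $\kappa=T^{-1/2}$ instead. Since $\mathbb E\sup_v|F(v)-\tilde F(v)|\le\varepsilon$, the expected payoff is then at most $\varepsilon+2/m$.

*Step 2: Learning.* Let $K=|\bar{\mathcal G}|2^{m+1}$ be the number of tests. Run exponential weights over the tests for $n$ rounds. In round $i$, apply the model of Step 1 for the current weights to sample $i$, and update with the realized payoffs, which lie in $[-1,1]$. Output the uniform mixture $f$ of the $n$ models.

The average regret is at most $\sqrt{2\ln K/n}$. The expected payoff of a test against $f$ is the average of its conditional expected payoffs over the rounds. By the Azuma–Hoeffding moment bound, the largest gap between this average and the realized average has expectation at most $\sqrt{2\ln K/n}$. Hence
$$\mathbb E\,\mathsf{ECE}^{\max}(f)\le3\rho+3/m+2\sqrt{2\ln K/n},$$
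which is at most $3\rho+\alpha$ once $n\ge32\ln K/\alpha^2$. ∎
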